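# LOCAL CONVERGENCE AT ZEROS OF UNKNOWN MULTIPLICITY FOR ITERATIVE METHODS BASED ON DECOMPOSITION AND QUADRATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition methods studied by Argyros, George and Erappa correct a Newton step, relaxed by a factor $\alpha$, using a quadrature average of the derivative. For scalar equations and $\alpha\notin\{0,1,\dots,N\}$, we find all two-step members of this family that converge superlinearly at zeros of every multiplicity up to $N$. They need $\lfloor N/2\rfloor$ nodes or more, and nonnegative weights are possible exactly when $|\alpha|$ reaches an explicit threshold asymptotic to $N^2/4$. The same rules work in Banach spaces. With a safeguard in the second substep, the three-step method has order two up to a logarithmic factor at a class of singular solutions with nondegenerate leading terms, for starting points in a cusp around a regular null direction. This class allows any corank and several orders of vanishing at once. Only first derivatives are used, and no rank or multiplicity is estimated.

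2020 *Mathematics Subject Classification*: 65H05, 65J15, 65D32.

*Key words and phrases*: decomposition techniques, multiple zero, singular solution, Lobatto rule, local convergence.

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be continuously Fréchet differentiable. We seek a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

without assuming that $F'(x^*)$ is invertible. Extending the scalar methods of Noor et al. [13], Argyros, George and Erappa [2] considered the family

$$
\begin{aligned}
y_n&=x_n-\alpha F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-\beta A_n^{-1}F(y_n),\\
x_{n+1}&=z_n-\gamma B_n^{-1}F(z_n),
\end{aligned}\tag{1.2}
$$

where $\alpha,\beta,\gamma\in\mathbb R$ and

$$A_n=\int F'(x_n+\theta(y_n-x_n))\,d\mu(\theta),\qquad B_n=\int F'(x_n+\theta(z_n-x_n))\,d\mu(\theta).$$

Here $\mu$ is a *rule*, that is, a finite signed measure on $[0,1]$ of total mass one. The rules in [2] have $p$ nodes $\theta_i$ and weights $w_i$ with $\sum|w_i|=1$, which for total mass one means $w_i\ge0$. When $\gamma=0$ we omit the last substep and speak of the *two-step method*.

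The analysis in [2] requires $F'(x^*)$ to be invertible; see [1] for related work. We ask whether the freedom in the rule can remove this restriction. *For how many multiplicities can one fixed member of* (1.2) *converge superlinearly, and can its weights be nonnegative?*

As motivation, take $F(x)=x^m$ with $m\ge2$, and $x_0>0$. For the usual choice $\alpha=\beta=1$, $\gamma=0$, any nonnegative rule gives $A_0\ge F'(y_0)$. Hence $x_1\ge(1-1/m)^2x_0$, and convergence is only linear. However, the following method also belongs to the family:

$$
y_n=x_n-6\,\frac{F(x_n)}{F'(x_n)},\qquad
x_{n+1}=y_n-\frac{3F(y_n)}{2F'\big(\frac{x_n+y_n}{2}\big)+F'(y_n)}. \tag{1.3}
$$

It finds the zero of $x^m$ in one iteration for each of $m=1,2,3,4$.

The closest earlier approaches to multiple zeros are the following.

- *Methods applied to $F/F'$.* Newton's method or a secant method for this quotient handles all multiplicities (Schröder [15], Traub [17], Pollock [14]). These results concern scalar equations.
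- *Over-relaxation for operators.* Newton's method converges linearly at regular singularities (Griewank [6]). Decker, Keller and Kelley [5], Kelley and Suresh [9] and Kelley [8] accelerate it, using coefficients that depend on the order of the singularity or an approximate projection onto the null space.
- *Anderson acceleration.* This needs neither piece of information. Dallas and Pollock [3] prove local convergence of a safeguarded version for a one-dimensional null space, but not a superlinear order.
- *Deflation and endgames.* Deflation and related methods [11, 12] converge quadratically, using a numerical rank and higher derivatives. The recent superlinear endgame of [7] treats polynomial systems of corank one.

Our answer is expressed through the signed rule

$$\Lambda_\alpha=d\theta+\frac{\delta_1-\delta_0}{\alpha}, \tag{1.4}$$

where $d\theta$ is Lebesgue measure on $[0,1]$ and $\delta_t$ is the unit mass at $t$. Let $N\ge2$ and $\alpha\notin\{0,1,\dots,N\}$. We show that the scalar two-step method is superlinear for all multiplicities $1,\dots,N$ if and only if $\beta=1$ and $\mu$ agrees with $\Lambda_\alpha$ on polynomials of degree less than $N$. We then find the exact threshold for nonnegative weights and the least possible number of nodes. We do not classify the members with $\gamma\ne0$, but we prove that no member with nonnegative weights handles infinitely many multiplicities.

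Because $A_n$ is an operator, it can correct components of different multiplicities in the same step. Under conditions (C1)–(C3) of Section 3, and for starting points in a cusp, a safeguarded form of (1.2) has errors $e_n=\|x_n-x^*\|$ satisfying $e_{n+1}\asymp e_n^2\log(1/e_n)$. With $\mu=\Lambda_1$, one iteration with three linear solves covers all orders and coranks allowed by these conditions. We know of no published result giving this rate in such generality without higher derivatives, rank decisions or knowledge of the order. Unlike deflation, our theorem does not cover every isolated singular solution.

Section 2 contains the scalar classification and Section 3 the operator result. Examples follow in Section 4.

## 2. Local convergence analysis at multiple zeros

We first introduce some functions and parameters. Let $\Pi_k$ denote the real polynomials of degree at most $k$, and write $\mu(q)=\int q\,d\mu$. For $\alpha\neq0$ and $m\ge1$ put

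$$\lambda_m=1-\frac{\alpha}{m},\qquad q_m(\theta)=\Big(1-\frac{\alpha\theta}{m}\Big)^{m-1},$$

with the convention $0^0=1$. Since $\int_0^1q_m\,d\theta=(1-\lambda_m^m)/\alpha$ and $q_m(1)-q_m(0)=\lambda_m^{m-1}-1$, we have

$$\Lambda_\alpha(q_m)=\frac{\lambda_m^{m-1}-\lambda_m^m}{\alpha}=\frac{\lambda_m^{m-1}}{m}. \tag{2.1}$$

For $N\ge2$ define

$$
\alpha_N=\begin{cases}p(p+1),&N=2p,\\[2pt] (p+1)\sqrt{p(p+2)},&N=2p+1.\end{cases}\tag{2.2}
$$

Then $\alpha_N\ge((N+1)^2-4)/4$. In particular,

$$\alpha_3=2\sqrt3>3,\qquad \alpha_N>N+1\quad\text{for }N\ge4. \tag{2.3}$$

In this section $X=Y=\mathbb R$. We say that a method *resolves* the multiplicity $m$ if the following holds for every $F(x)=(x-x^*)^mG(x)$ with $G\in C^2$ and $G(x^*)\neq0$: the iterate $x_1$ is defined for all $x_0\ne x^*$ near $x^*$, and $x_1-x^*=o(x_0-x^*)$.

**LEMMA 2.1.** *Let $\alpha\notin\{0,m\}$. The two-step method resolves $m$ if and only if*

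$$\mu(q_m)=\beta\lambda_m^{m-1}/m\ne0. \tag{2.4}$$

*In that case $x_1-x^*=O(|x_0-x^*|^2)$.*

*Proof.* Take $x^*=0$. For $F(x)=x^m$ we have $y_0=\lambda_mx_0$ and $A_0=m\mu(q_m)x_0^{m-1}$. Thus $x_1$ is defined only if $\mu(q_m)\ne0$, and then

$$x_1=\lambda_m\Big(1-\frac{\beta\lambda_m^{m-1}}{m\mu(q_m)}\Big)x_0. \tag{2.5}$$

As $\lambda_m\neq0$, condition (2.4) is necessary. For general $G$ we have $y_0=\lambda_mx_0+O(x_0^2)$ and

$$A_0=G(0)x_0^{m-1}\big(m\mu(q_m)+O(x_0)\big),\qquad F(y_0)=G(0)x_0^m\big(\lambda_m^m+O(x_0)\big).$$

If $\mu(q_m)\neq0$, formula (2.5) therefore holds with an error $O(x_0^2)$. This proves sufficiency and the last assertion. ∎

**THEOREM 2.2.** *Let $N\ge2$ and $\alpha\notin\{0,1,\dots,N\}$. The two-step method resolves all of $1,\dots,N$ if and only if $\beta=1$ and*

$$\mu(q)=\int_0^1q\,d\theta+\frac{q(1)-q(0)}{\alpha}\qquad\text{for all }q\in\Pi_{N-1}. \tag{2.6}$$

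*The convergence is then at least quadratic for each of these multiplicities. If such a rule has $p$ nodes, with weights of any sign, then $N\le2p+1$.*

*If $\alpha$ is not a nonnegative integer, the two-step method resolves every multiplicity if and only if $\beta=1$ and $\mu=\Lambda_\alpha$.*

*Proof.* For $m=1$, condition (2.4) says that $\beta=1$. By (2.1), the conditions for $m\le N$ then become $\mu(q_m)=\Lambda_\alpha(q_m)$. Since $\deg q_m=m-1$, the polynomials $q_1,\dots,q_N$ form a basis of $\Pi_{N-1}$. This proves the first equivalence, and Lemma 2.1 gives the rate. The last assertion follows from the Weierstrass approximation theorem.

Suppose that $\mu$ has $p$ nodes and satisfies (2.6) with $N\ge2p+2$. Put $\omega(\theta)=\prod_{i=1}^p(\theta-\theta_i)$. Then $\Lambda_\alpha(\omega q)=0$ for every $q\in\Pi_{p+1}$.

Choosing $q=\theta(1-\theta)r$ with $r\in\Pi_{p-1}$ shows that $\omega$ is the monic orthogonal polynomial of degree $p$ for the symmetric weight $\theta(1-\theta)$. Hence $\omega(0)=(-1)^p\omega(1)\ne0$.

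Now let $q$ be the Legendre polynomial of degree $p+1$ on $[0,1]$, normalized by $q(1)=1$. Then $q(0)=(-1)^{p+1}$ and $\int_0^1\omega q\,d\theta=0$. Consequently $\Lambda_\alpha(\omega q)=2\omega(1)/\alpha\neq0$, a contradiction. ∎

The measure $\Lambda_\alpha$ always has a negative atom. Nevertheless, finitely many of its moments may be those of a nonnegative rule. To decide when, we use three classical facts.

- The Lobatto rule with nodes $0=t_0<\dots<t_p=1$ integrates $\Pi_{2p-1}$ exactly. Its weights are positive, and both end weights equal $1/(p(p+1))$ [4].
- Every polynomial in $\Pi_{2p}$ that is nonnegative on $[0,1]$ is a sum of terms $a^2$ and $\theta(1-\theta)b^2$, with $a\in\Pi_p$ and $b\in\Pi_{p-1}$ (Markov–Lukács; see [16, §1.21]).
- If a linear functional on $\Pi_k$ is nonnegative on all polynomials that are nonnegative on $[0,1]$, then it is given by a nonnegative measure on $[0,1]$ [10, Chapter III].

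**THEOREM 2.3.** *Let $N\ge2$.*

(a) *Let $\alpha\notin\{0,1,\dots,N\}$. There is a two-step method with this $\alpha$ and a nonnegative rule that resolves $1,\dots,N$ if and only if*

$$|\alpha|\ge\alpha_N.$$

*The rule can then be chosen with finitely many nodes.*

(b) *If $N\ge3$ and $|\alpha|=\alpha_N$, it can be chosen with $\lfloor N/2\rfloor$ nodes, the least number allowed by Theorem 2.2. For even $N$ and $\alpha=\alpha_N$, one such rule is the Lobatto rule with its weight at $0$ moved to $1$.*

(c) *If $N\ge5$, the equivalence in* (a) *holds for every real $\alpha$.*

(d) *For any $\alpha,\beta,\gamma$ and any nonnegative rule, method* (1.2) *resolves only finitely many multiplicities.*

*Proof.* For (a) and (b), we must decide when (2.6) has a nonnegative solution. The reflection $\theta\mapsto1-\theta$ takes $\Lambda_\alpha$ to $\Lambda_{-\alpha}$, so assume $\alpha>0$.

First let $N=2p$. Adding $(\delta_1-\delta_0)/\alpha_N$ to the Lobatto rule removes its weight at $0$ and doubles its weight at $1$. This gives a nonnegative solution with $p$ nodes for $\alpha=\alpha_N$. Conversely, the polynomial

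$$q(\theta)=(1-\theta)\prod_{i=1}^{p-1}(\theta-t_i)^2\in\Pi_{2p-1}$$

is nonnegative on $[0,1]$, and the Lobatto rule yields

$$\Lambda_\alpha(q)=q(0)\Big(\frac1{\alpha_N}-\frac1\alpha\Big).$$

Since $q(0)>0$, there is no nonnegative solution for $\alpha<\alpha_N$.

Next let $N=2p+1$. Give $\Pi_p$ the inner product of $L^2(0,1)$, and let $k_0,k_1\in\Pi_p$ represent evaluation at $0$ and $1$. Expansion in Legendre polynomials gives

$$
\begin{aligned}
d_0&:=k_0(0)=k_1(1)=\sum_{j=0}^p(2j+1)=(p+1)^2,\\
d_1&:=k_0(1)=k_1(0)=\sum_{j=0}^p(-1)^j(2j+1)=(-1)^p(p+1).
\end{aligned}
$$

The operator $Ta=a(0)k_0-a(1)k_1$ is self-adjoint on $\Pi_p$, and

$$\Lambda_\alpha(a^2)=\langle a,a\rangle-\langle Ta,a\rangle/\alpha. \tag{2.7}$$

We have $Tk_0=d_0k_0-d_1k_1$ and $Tk_1=d_1k_0-d_0k_1$. So the nonzero eigenvalues of $T$ are $\pm(d_0^2-d_1^2)^{1/2}=\pm\alpha_N$. Let $\omega$ be an eigenvector for $\alpha_N$. If $\alpha<\alpha_N$, then $\Lambda_\alpha(\omega^2)<0$, which excludes a nonnegative solution.

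If $\alpha=\alpha_N$, then (2.7) is nonnegative for all $a\in\Pi_p$. Also $\Lambda_\alpha(\theta(1-\theta)b^2)\ge0$, because the boundary terms vanish. The last two facts above provide a nonnegative solution $\mu$. As $\mu(\omega^2)=0$, it is supported on the at most $p$ zeros of $\omega$.

For either parity and $\alpha>\alpha_N$, write

$$\Lambda_\alpha=\frac{\alpha_N}{\alpha}\Lambda_{\alpha_N}+\Big(1-\frac{\alpha_N}{\alpha}\Big)d\theta.$$

Replace $\Lambda_{\alpha_N}$ by the rule just constructed, and $d\theta$ by a Lobatto rule exact on $\Pi_{N-1}$. The result is a nonnegative solution with finitely many nodes. Together with Theorem 2.2 and (2.3), this proves (a) and (b).

For (c), in view of (2.3) it suffices to exclude $\alpha\in\{0,1,\dots,N\}$. Suppose that a two-step method with $\mu\ge0$ resolves $1,\dots,N$.

- If $\alpha=0$, it is Newton's method relaxed by $\beta$, which resolves only $m=\beta$.
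- If $\alpha=1$, then (2.4) for $m=2,3$ gives
$$\beta=2\int(2-\theta)\,d\mu=3\int\Big(1+\frac{1-\theta}2\Big)^2d\mu.$$
This is impossible, since the second integrand is at least the first, which is positive.
- If $2\le\alpha<N$, then $m=1$ forces $\beta=1$. But $q_N\ge\lambda_N^{N-1}>0$ on $[0,1]$, which contradicts (2.4) for $m=N$.
- If $\alpha=N$, then (a) with $N-1$ in place of $N$ gives $N\ge\alpha_{N-1}$, contrary to (2.3).

For (d), take $F(x)=x^m$. By homogeneity it suffices to consider $x_0=1$. Whenever $\sigma_m\to\sigma\in\mathbb R$, we have

$$\int(1-\theta\sigma_m/m)^{m-1}d\mu\to\int e^{-\theta\sigma}d\mu>0. \tag{2.8}$$

Applying this to the constant sequence $\alpha$ shows that $z_0=1-\sigma_m/m$, where $\sigma_m=\alpha+\beta\lambda_m^m/\mu(q_m)$ converges. A second application gives $x_1=1+O(1/m)$. Thus the ratio $x_1/x_0$, which does not depend on $x_0$, is nonzero for all large $m$. ∎

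**REMARK 2.4.** 1. The hypotheses of [2, Theorem 2.1] force $|1-\alpha|<1$. By (a) and the case $\alpha=1$ above, no two-step method with a nonnegative rule resolves $1,2,3$ in that range.

2. For scalar equations and $\mu=\Lambda_\alpha$ one finds $A_n=F(y_n)/(y_n-x_n)+F'(y_n)/\alpha$. The two-step method with $\beta=1$ is then the secant step for $F/F'$ through $x_n$ and $y_n$. So in this limiting case the scalar iteration is a form of the classical idea in [14, 15, 17]. What is new is its uniqueness within (1.2), the finite rules, and the operator version below.

## 3. Local convergence analysis at singular solutions

Fix $N\ge2$. We use the following conditions.

**(C1)** $X=X_1\oplus\dots\oplus X_N$ and $Y=Y_1\oplus\dots\oplus Y_N$, with bounded projections $P_j$ and $Q_j$. Summands may be zero, but $V:=X_2\oplus\dots\oplus X_N\ne\{0\}$.

**(C2)** $F(x^*)=0$, and there are continuous homogeneous polynomials $H_j:X\to Y_j$ of degree $j$ such that

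$$\|Q_jF'(x^*+h)-H_j'(h)\|=O(\|h\|^j)\qquad(h\to0).$$

Moreover, $H_1(h)=H_1(P_1h)$, and $H_j(h)=H_j(P_1h+P_jh)$ for $j\ge2$.

Call $\xi\in X$ *regular* if $H_j'(\xi)$ maps $X_j$ isomorphically onto $Y_j$ for every $j$.

**(C3)** There is a regular vector $\bar v\in V$.

Under these conditions $V=\ker F'(x^*)$ and $\bar v\neq0$. Put $\Phi=\sum_jH_j$. The regular vectors form an open set, on which $\Phi'$ is block triangular and invertible.

If only one $X_m$ with $m\ge2$ is nonzero, the restriction on the variables of $H_m$ is vacuous. We then have a singularity with a regular null direction, of the type studied in [5, 6]. In general, several orders may occur together.

An exact correction of the null component can land on a point where $F'$ is singular. Following an idea of Kelley and Suresh [9], we therefore shorten the correction slightly:

$$
\begin{aligned}
y_n&=x_n-\alpha F'(x_n)^{-1}F(x_n),\\
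z_n&=(1-\eta_n)\big(y_n-A_n^{-1}F(y_n)\big)+\eta_nx_n,\\
x_{n+1}&=z_n-B_n^{-1}F(z_n).
\end{aligned}\tag{3.1}
$$

Here $\eta_n=\|y_n-x_n\|\log(1+1/\|y_n-x_n\|)$, and $A_n,B_n$ are as in (1.2). We assume that

$$\alpha\notin\{0,2,3,\dots,N\}\quad\text{and}\quad\mu\text{ satisfies (2.6)}. \tag{3.2}$$

The choice $\alpha=1$, $\mu=\Lambda_1$ satisfies (3.2) for all $N$ at once.

For a $C^1$ operator $G$ define, wherever the inverses exist,

$$
\begin{aligned}
y_G(\xi)&=\xi-\alpha G'(\xi)^{-1}G(\xi),\\
A_G(\xi)&=\int G'\big(\xi+\theta(y_G(\xi)-\xi)\big)\,d\mu(\theta),\\
S_G(\xi)&=y_G(\xi)-A_G(\xi)^{-1}G(y_G(\xi)).
\end{aligned}
$$

**LEMMA 3.1.** *Assume* (C1), (C2) *and* (3.2). *If $v\in V$ is regular, then $S_\Phi$ is defined and smooth near $v$, and*

$$S_\Phi(v)=0,\qquad S_\Phi'(v)=0.$$

*Proof.* Put $v_j=P_jv$, so that $v_1=0$. Euler's identity and (C2) give $H_j'(v)v_j=jH_j(v)$ and $H_j'(v)v_k=0$ for $k\ne j$. Hence

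$$\Phi'(v)^{-1}\Phi(v)=\sum_j\frac{v_j}{j},\qquad y_\Phi(v)=\sum_j\lambda_jv_j. \tag{3.3}$$

By homogeneity, (2.6) and (2.1),

$$A_\Phi(v)=\sum_j\mu(q_j)H_j'(v)=\sum_j\frac{\lambda_j^{j-1}}{j}H_j'(v).$$

All the coefficients are nonzero, so $A_\Phi(v)$ is invertible. The map $S_\Phi$ is composed of polynomial maps and operator inversions, so it is smooth near $v$. Furthermore,

$$A_\Phi(v)y_\Phi(v)=\sum_j\lambda_j^jH_j(v)=\Phi(y_\Phi(v)).$$

Thus $S_\Phi(v)=0$. The same holds at nearby points of $V$, and so $S_\Phi'(v)$ vanishes on $V$.

Let $E=\bigcap_{j\ge2}\ker H_j'(v)$. For $u\in X_1$ and $j\ge2$, regularity gives $h_j\in X_j$ with $H_j'(v)h_j=-H_j'(v)u$. Then $u+\sum_{j\ge2}h_j\in E$. Hence $X=V+E$, and it remains to show that $S_\Phi(v+\varepsilon h)=O(\varepsilon^2)$ for fixed $h\in E$.

For $j\ge2$ and real $a_2,\dots,a_N,b$ we have

$$H_j\Big(\sum_{k\ge2}a_kv_k+bh\Big)=H_j(a_jv_j+bh)=a_j^jH_j(v)+b^2R_j(a_j,b), \tag{3.4}$$

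where $R_j$ is a polynomial. Indeed, the term linear in $b$ is $a_j^{j-1}bH_j'(v)h=0$. Differentiating (3.4) gives, for bounded scalars $a_k,a_k',b,b'$,

$$H_j'\Big(\sum_{k\ge2}a_kv_k+\varepsilon bh\Big)\Big(\sum_{k\ge2}a_k'v_k+\varepsilon b'h\Big)=ja_j^{j-1}a_j'H_j(v)+O(\varepsilon^2). \tag{3.5}$$

Let $\xi=v+\varepsilon h$. By (3.4), (3.5) and the linearity of $H_1$,

$$\Phi'(\xi)\Big(\sum_j v_j/j+\varepsilon h\Big)=\Phi(\xi)+O(\varepsilon^2).$$

So $y_\Phi(\xi)=\tilde y+O(\varepsilon^2)$, where $\tilde y=\sum_j\lambda_jv_j+\varepsilon\lambda_1h$. Now apply (3.5) along the segment from $\xi$ to $\tilde y$, with $a_j=1-\alpha\theta/j$ and $a_j'=\lambda_j$. This yields

$$A_\Phi(\xi)\tilde y=H_1\tilde y+\sum_{j\ge2}j\mu(q_j)\lambda_jH_j(v)+O(\varepsilon^2)=\Phi(\tilde y)+O(\varepsilon^2).$$

Therefore $S_\Phi(\xi)=O(\varepsilon^2)$. ∎

**THEOREM 3.2.** *Assume* (C1)–(C3) *and* (3.2). *There are $\delta,\bar\tau,c,C>0$ with the following property. Let $x_0=x^*+\tau(v+u)$, where*

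$$0<\tau\le\bar\tau,\qquad v\in V,\quad\|v-\bar v\|\le\delta,\qquad u\in X_1,\quad\|u\|\le\tau^{1/2}. \tag{3.6}$$

*Then the sequence generated by* (3.1) *is well defined and converges to $x^*$. The errors $e_n=\|x_n-x^*\|$ satisfy*

$$c\,e_n^2\log(1/e_n)\le e_{n+1}\le C\,e_n^2\log(1/e_n)\qquad(n\ge0). \tag{3.7}$$

*Proof.* Take $x^*=0$ and put $F_\tau(\xi)=\sum_j\tau^{-j}Q_jF(\tau\xi)$. By (C2) and integration along rays,

$$F_\tau'(\xi)=\Phi'(\xi)+O(\tau),\qquad Q_jF_\tau(\xi)=H_j(\xi)+O(\tau\|\xi\|^{j+1}) \tag{3.8}$$

as $\tau\to0$, uniformly for $\xi$ in bounded sets. The invertible factor $\sum_j\tau^{-j}Q_j$ cancels in each correction in (3.1). Hence one iteration from $x=\tau\xi$ satisfies

$$y=\tau y_{F_\tau}(\xi),\qquad y-A^{-1}F(y)=\tau S_{F_\tau}(\xi).$$

By Lemma 3.1 and (3.3), we can choose $\delta>0$ so that on the ball $\|\xi-\bar v\|\le3\delta$:

- all vectors are regular;
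- $\Phi'(\xi)^{-1}$, $A_\Phi(\xi)^{-1}$ and $S_\Phi''(\xi)$ exist and are bounded;
- $\|\xi\|$ and $\|y_\Phi(\xi)-\xi\|$ are bounded above and bounded away from zero.

Consider one iteration from $x=\tau\xi$, where $\xi=v+u$, $v\in V$, $\|v-\bar v\|\le2\delta$, $u\in X_1$ and $\|u\|\le\tau^{1/2}$. All estimates below are uniform in such $v,u$ for small $\tau$.

*The first two substeps.* By (3.8) and the Banach lemma on invertible operators, $y_{F_\tau}(\xi)$ exists and equals $y_\Phi(\xi)+O(\tau)$. Since $\Phi$ and $\Phi'$ are Lipschitz on bounded sets, it follows that $A_{F_\tau}(\xi)=A_\Phi(\xi)+O(\tau)$. This operator is therefore invertible, and $S_{F_\tau}(\xi)=S_\Phi(\xi)+O(\tau)$. Lemma 3.1 and Taylor's formula at $v$ give

$$S_{F_\tau}(\xi)=O(\|u\|^2+\tau)=O(\tau).$$

Put $\ell=\log(1/\tau)$. Since $\|y-x\|\asymp\tau$, we have $\eta\asymp\tau\ell$. Consequently,

$$\zeta:=z/\tau=(1-\eta)S_{F_\tau}(\xi)+\eta\xi=\eta v+O(\tau). \tag{3.9}$$

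*The third substep.* Let $\widehat B=\int F_\tau'(\xi+\theta(\zeta-\xi))\,d\mu$. The argument of $F_\tau'$ here is $(1-\theta)v+O(\tau^{1/2})$. Applying (2.6) to $(1-\theta)^{j-1}$, we obtain

$$\widehat B=\Big(Q_1+\sum_{j\ge2}\Big(\frac1j-\frac1\alpha\Big)Q_j\Big)\Phi'(v)+O(\tau^{1/2}).$$

By (3.2), $\widehat B$ has a uniformly bounded inverse. The next iterate is thus defined, and it equals

$$x_+=\tau(\zeta-s),\qquad s=\widehat B^{-1}F_\tau(\zeta).$$

Since $H_1v=0$, (3.9) gives $H_1\zeta=O(\tau)$. From (3.8) and $\|\zeta\|=O(\eta)$ we get

$$Q_1F_\tau(\zeta)=H_1\zeta+O(\tau\eta^2),\qquad Q_jF_\tau(\zeta)=O(\eta^2)\quad(j\ge2).$$

As $\eta^2=O(\tau)$, we conclude that $s=O(\tau)$.

By (3.8) we also have $Q_1\widehat B=H_1+O(\tau)$. Applying $Q_1$ to $\widehat Bs=F_\tau(\zeta)$ therefore gives $H_1(\zeta-s)=O(\tau^2)$. Since $H_1$ is an isomorphism from $X_1$ onto $Y_1$, we have shown that

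$$P_1(\zeta-s)=O(\tau^2),\qquad (I-P_1)(\zeta-s)=\eta v+O(\tau). \tag{3.10}$$

*The induction.* Put $\tau_+=\eta\tau\asymp\tau^2\ell$. By (3.10), $x_+=\tau_+(v_++u_+)$ with $v_+\in V$, $u_+\in X_1$ and

$$\|v_+-v\|\le C_1/\ell,\qquad\|u_+\|\le C_1\tau/\ell,$$

where $C_1$ is a fixed constant. Since $\tau_+^{1/2}\asymp\tau\ell^{1/2}$, we can choose $\bar\tau<1$ so small that for $\tau\le\bar\tau$,

$$\|u_+\|\le\tau_+^{1/2},\qquad \tau_+\le\tau^{3/2},\qquad 3C_1/\log(1/\bar\tau)\le\delta.$$

Start from (3.6), and denote the successive scales by $\tau_n$. Then $\log(1/\tau_n)\ge(3/2)^n\log(1/\bar\tau)$. After any number of steps, the total displacement of $v$ is at most

$$\frac{C_1}{\log(1/\bar\tau)}\sum_{n\ge0}(2/3)^n\le\delta.$$

So the bound $\|v-\bar v\|\le2\delta$ persists, and the one-step analysis applies indefinitely. Finally, $e_n\asymp\tau_n\to0$ and $\tau_{n+1}\asymp\tau_n^2\log(1/\tau_n)$. This is (3.7), after decreasing $\bar\tau$ if necessary. ∎

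In finite dimensions, a single Newton step takes most nearby points into a set of the form (3.6). The same mechanism underlies Griewank's starlike domains [6].

**COROLLARY 3.3.** *Assume* (C1)–(C3), (3.2) *and $\dim X<\infty$. Let $\epsilon>0$. For all sufficiently small $r$, the following holds for every point of the ball $\|x-x^*\|<r$ outside a set of relative Lebesgue measure less than $\epsilon$. One Newton step from $x$, followed by method* (3.1), *is well defined and converges to $x^*$ with an estimate* (3.7).

*Proof.* For regular $\xi$ put $\mathcal N(\xi)=\xi-\Phi'(\xi)^{-1}\Phi(\xi)$. Then $H_1\mathcal N(\xi)=0$, so $\mathcal N(\xi)\in V$. Call $\xi$ *good* if both $\xi$ and $\mathcal N(\xi)$ are regular.

Regularity means $\det\Phi'(\xi)\ne0$, and $\mathcal N$ is rational. The vector $\bar v$ is good, because $\mathcal N(\bar v)=\sum_{j\ge2}(1-1/j)P_j\bar v$ by (3.3). Hence the good vectors form an open set whose complement lies in the zero set of a nonzero polynomial. Choose a compact set $\mathcal K$ of good vectors in the open unit ball, of relative measure greater than $1-\epsilon$.

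By (3.8), the Newton step for $F$ from $x^*+\tau\xi$ gives $x^*+\tau(\mathcal N(\xi)+O(\tau))$, locally uniformly in regular $\xi$. For $\xi$ near a good vector $\bar\xi$ and small $\tau$, this point satisfies (3.6) with $\mathcal N(\bar\xi)$ in place of $\bar v$. By compactness, the conclusion holds on $x^*+r\mathcal K$ for all small $r$. ∎

**REMARK 3.4.** 1. One need not know whether $x^*$ is singular. Suppose $F'(x^*)$ is invertible and $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$. Then $A_n$ and $B_n$ equal $F'(x^*)+O(e_n)$. Hence $y_n-A_n^{-1}F(y_n)-x^*=O(e_n^2)$, and (3.1) converges from a full ball with $e_{n+1}=O(e_n^3\log(1/e_n))$.

2. The safeguard cannot simply be omitted. Take $F(u,v)=(u+u^2,v^2)$, the rule and the value of $\alpha$ in (1.3), and $\eta_0=0$. One iteration from $(u,v)$ with $v\ne0$ gives $(\tfrac{10}3u^3+O(u^4),0)$. For small $u\ne0$ this is not a solution, and $F'$ is singular there.

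## 4. Numerical examples

All values in this section are exact.

**EXAMPLE 4.1.** Table 1 lists rules satisfying (2.6). The first three have nonnegative weights, $\alpha=\alpha_N$, and $\lfloor N/2\rfloor$ nodes. The last is Simpson's rule plus $\delta_1-\delta_0$. It keeps the ordinary Newton predictor at the price of one negative weight.

**Table 1.** Rules for the multiplicities $1,\dots,N$

| $N$ | $\alpha$ | nodes $\theta_i$ | weights $w_i$ |
|---|---|---|---|
| 3 | $2\sqrt3$ | $(3+\sqrt3)/6$ | $1$ |
| 4 | $6$ | $1/2,\ 1$ | $2/3,\ 1/3$ |
| 6 | $12$ | $(5-\sqrt5)/10,\ (5+\sqrt5)/10,\ 1$ | $5/12,\ 5/12,\ 1/6$ |
| 4 | $1$ | $0,\ 1/2,\ 1$ | $-5/6,\ 2/3,\ 7/6$ |

The second row gives method (1.3). Table 2 shows its first iteration for $F(x)=x^m$ and $x_0=1$.

**Table 2.** Method (1.3) for $F(x)=x^m$

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $y_0$ | $-5$ | $-2$ | $-1$ | $-1/2$ | $-1/5$ |
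| $A_0$ | $1$ | $-2$ | $1$ | $-1/8$ | $11/125$ |
| $x_1$ | $0$ | $0$ | $0$ | $0$ | $-54/275$ |

**EXAMPLE 4.2.** On $X=Y=\mathbb R^3$ let $x^*=0$ and

$$F(a,b,c)=\big(a+bc,\ \ b^2+ab+c^3,\ \ c^3+a^2c+b^4\big).$$

Conditions (C1)–(C3) hold with the coordinate splittings, $\bar v=(0,1,1)$ and

$$\Phi(a,b,c)=(a,\ b^2+ab,\ c^3+a^2c).$$

The corank is two. On the null space, a relaxed Newton step for $\Phi$ multiplies $b$ by $1-\alpha/2$ and $c$ by $1-\alpha/3$, so no single relaxation factor removes both. Theorem 3.2 and Corollary 3.3 apply with every row of Table 1, including the rule with one node.

## References

[1] I. K. Argyros and S. George, *Local convergence of some high order iterative methods based on the decomposition technique using only the first derivative*, Surv. Math. Appl. 12 (2017), 51–63.

[2] I. K. Argyros, S. George and S. M. Erappa, *Local convergence for a family of iterative methods based on decomposition techniques*, Appl. Math. (Warsaw) 43 (2016), 133–143.

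[3] M. Dallas and S. Pollock, *Newton–Anderson at singular points*, Int. J. Numer. Anal. Model. 20 (2023), 667–692.

[4] P. J. Davis and P. Rabinowitz, *Methods of Numerical Integration*, 2nd ed., Academic Press, Orlando, 1984.

[5] D. W. Decker, H. B. Keller and C. T. Kelley, *Convergence rates for Newton's method at singular points*, SIAM J. Numer. Anal. 20 (1983), 296–314.

[6] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math. 35 (1980), 95–111.

[7] M. Karapetyants, V. Kolmogorov and J. Zapata, *A superlinear arclength endgame for corank-one singular polynomial systems*, arXiv:2607.06329 (2026).

[8] C. T. Kelley, *A Shamanskii-like acceleration scheme for nonlinear equations at singular roots*, Math. Comp. 47 (1986), 609–623.

[9] C. T. Kelley and R. Suresh, *A new acceleration method for Newton's method at singular points*, SIAM J. Numer. Anal. 20 (1983), 1001–1009.

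[10] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*, Amer. Math. Soc., Providence, RI, 1977.

[11] K. Lee, N. Li and L. Zhi, *Two-step Newton's method for deflation-one singular zeros of analytic systems*, arXiv:2305.10803 (2023).

[12] A. Leykin, J. Verschelde and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci. 359 (2006), 111–122.

[13] M. A. Noor, M. Waseem, K. I. Noor and M. A. Ali, *New iterative technique for solving nonlinear equations*, Appl. Math. Comput. 265 (2015), 1115–1125.

[14] S. Pollock, *Fast convergence to higher multiplicity zeros*, arXiv:1911.10647 (2019).

[15] E. Schröder, *Über unendlich viele Algorithmen zur Auflösung der Gleichungen*, Math. Ann. 2 (1870), 317–365.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, RI, 1975.

[17] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1964.
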